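\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\def\bR{{\mathbb R}}
\def\bE{{\mathbb E}}
\def\X{{\mathcal X}}
\def\Y{{\mathcal Y}}
\def\A{{\mathcal A}}
\def\W{{\mathcal W}}
\def\F{{\mathcal F}}
\def\cH{{\mathcal H}}
\def\cP{{\mathcal P}}
\def\E{{\mathcal E}}
\def\R{{\mathcal R}}
\def\I{{\mathcal I}}
\def\e{{\varepsilon}}
\DeclareMathOperator*{\argmin}{arg\,min}
\newtheorem{theo}{Theorem}
\newtheorem{lemm}[theo]{Lemma}

\title{A Short Proof of the Out-of-Distribution Optimality\\ of Invariant Risk Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A predictor that relies on spurious correlations can break down when the data distribution changes. Invariant Risk Minimization (IRM) tries to prevent this by admitting only features whose relation to the response is the same in every training domain. \citet{TF24} proved, under four conditions, that every solution of the IRM problem minimizes the out-of-distribution (o.o.d.) risk, the worst risk over all domains. We give a direct proof of about one page. It uses domains whose input is a single point, and one short lemma that is applied twice: first to the learned feature map, and then to a feature map built from the error of the learned predictor. The second application removes the support condition from the theorem. The same argument serves for regression and classification. We also prove two continuity statements that the original argument needs but does not establish.
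\end{abstract}

\section{Introduction}\label{sec:intro}

A feature can predict the response well in the training data and be useless elsewhere. The background of a photograph, for instance, may reveal the animal in it only because of where the photographs were taken. A learner that trusts such a spurious correlation will fail once the correlation changes.

\citet{ABGL19} expressed this difficulty as a minimax problem. Each \emph{domain} $e$ in a set $\E$ is a random pair $(X^e,Y^e)$ with values in $\X\times\Y$. For a loss $l\ge0$, the risk and the \emph{o.o.d.~risk} of a predictor $f$ are
\begin{equation}\label{eq:ood}
\R^e(f):=\bE\,l(f(X^e),Y^e),\qquad \R^{o.o.d.}(f):=\sup_{e\in\E}\R^e(f),
\end{equation}
with values in $[0,\infty]$. The learner sees only the training domains $\E_{tr}\subset\E$. A feature map $\Phi:\X\to\cH$ is an \emph{invariance} for a set of domains if $P_{Y^a|\Phi(X^a)}=P_{Y^b|\Phi(X^b)}$ for all $a,b$ in that set. We write $\I_{tr}$ and $\I$ for the sets of continuous invariances for $\E_{tr}$ and for $\E$, and $\W$ for the set of continuous predictors on $\cH$. Invariant Risk Minimization (IRM) is the bi-level problem
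\begin{equation}\label{eq:irm}
\min_{\Phi\in\I_{tr},\;w\in\W}\ \sum_{e\in\E_{tr}}\R^e(w\circ\Phi).
\end{equation}
We identify a solution with the predictor $w\circ\Phi$.

\citet{TF24} justified (\ref{eq:irm}) without assuming a structural equation model. For the domains of \citet{RSTP18}, and under four conditions, they proved that
\begin{equation}\label{eq:goal}
\argmin_{\Phi\in\I_{tr},\;w\in\W}\ \sum_{e\in\E_{tr}}\R^e(w\circ\Phi)\ \subset\ \argmin_{f\in\F}\R^{o.o.d.}(f),
\end{equation}
where $\F$ consists of all measurable predictors. Their proof combines a minimax lemma, a computation of conditional probabilities in two specially built domains, and a three-step argument by contradiction about the supports of the training distributions.

The aim of this paper is a simpler proof of (\ref{eq:goal}). We replace the minimax lemma by the evaluation of a competing predictor at one point. We show without computing any integral that an invariance ignores the spurious variables. Finally, we replace the argument about supports by a second use of this last fact, so that one of the four conditions is no longer needed.

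Section~\ref{sec:main} states the theorems and explains what has been simplified. Section~\ref{sec:prev} discusses earlier work, Section~\ref{sec:proofs} contains the proofs, and Section~\ref{sec:concl} concludes.

\section{Main Results}\label{sec:main}

We work in the setting of \citet{TF24}. The input space is $\X=\X_1\times\X_2=\bR^{d_1}\times\bR^{d_2}$ with $d_1,d_2\ge1$, and the feature space is $\cH=\bR^{d_\cH}$. We write inputs as $(t,u)$, put $\pi(t,u):=t$, and abbreviate $X_1^e:=\pi(X^e)$. A conditional distribution $Q_t(dy)=p^I(y|t)\,dy$ on $\Y$ is given for every $t\in\X_1$, and
\begin{equation}\label{eq:domains}
\E:=\bigl\{(X,Y)\ :\ t\mapsto Q_t\text{ is a conditional distribution of }Y\text{ given }\pi(X)\bigr\}.
\end{equation}
The training set $\E_{tr}\subset\E$ is finite and nonempty; infinite training sets are treated at the end of Section~\ref{sec:proofs}. Predictors take values in a set $\A$ that depends on the loss.

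As usual, two conditional distributions are equal if one Markov kernel is a version of both. Apart from Lemma~\ref{lem:const}, we use this definition only through two immediate consequences.
\begin{itemize}
\item[(P1)] If $\Phi\in\I$ and both $\Phi(X^a)$ and $\Phi(X^b)$ take the value $z$ with positive probability, then
$P(Y^a\in A\,|\,\Phi(X^a)=z)=P(Y^b\in A\,|\,\Phi(X^b)=z)$ for every Borel set $A$. Indeed, all versions agree at an atom.
\item[(P2)] Suppose $d_1\le d_\cH$. Let $\iota:\X_1\to\cH$ append zeros, and let $\rho:\cH\to\X_1$ keep the first $d_1$ coordinates. If $\Phi$ is continuous and $\Phi(X^e)=\iota(X_1^e)$ almost surely for each $e\in\E_{tr}$, then $\Phi\in\I_{tr}$. Indeed, $z\mapsto Q_{\rho(z)}$ is a common version.
\end{itemize}

\subsection{Case I: Least Square Loss}

Let $\A=\Y=\bR^{d_\Y}$ and $l(a,y)=\|y-a\|^2$. Theorem 1 of \citet{TF24} derives (\ref{eq:goal}) from the following conditions.
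\begin{itemize}
\item[(i)] $\I_{tr}=\I$.
\item[(ii)] The supports of the laws of $X_1^e$, $e\in\E_{tr}$, cover $\X_1$.
\item[(iii)] $d_1\le d_\cH$.
\item[(iv)] The Lebesgue density $p^I(y|t)$ is continuous in $(t,y)$.
\end{itemize}

\begin{theo}[o.o.d.~optimality for the least square loss]\label{theo:ls}
Let $\E$ be given by (\ref{eq:domains}), and assume (i), (iii) and (iv). Then the inclusion (\ref{eq:goal}) holds. Moreover, if some predictor has finite o.o.d.~risk, then every solution of (\ref{eq:irm}) equals $b\circ\pi$, where $b(t):=\int y\,Q_t(dy)$.
\end{theo}

\paragraph{Conditions (i) and (ii):} Condition (ii) was introduced to pass from an equality that holds almost surely in training to one that holds everywhere. Our proof shows that Condition (i) already does this.

\paragraph{Conditions (iii) and (iv):} These make $b\circ\pi$ feasible in (\ref{eq:irm}), which requires $b$ to be continuous. The original proof infers this continuity from (iv) alone, but more is needed. For $d_1=d_\Y=1$ and $\lambda=t^2/(1+t^2)$, take $Q_0=N(0,1)$ and $Q_t=(1-\lambda)N(0,1)+\lambda N(1/\lambda,1)$ for $t\neq0$. Then (iv) holds, while $b(0)=0$ and $b(t)=1$ elsewhere. Lemma~\ref{lem:mean} excludes such behavior whenever some predictor has finite o.o.d.~risk. If none has, (\ref{eq:goal}) is trivial.

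\subsection{Case II: Cross Entropy Loss}

Let $\Y=\{1,\dots,m\}$ with counting measure, let $\A=\cP_\Y\subset\bR^m$ be the probability simplex, and let $l(a,y)=-\log a_y$. Theorem 2 of \citet{TF24} assumes (i), (ii), (iii) and
\begin{itemize}
\item[(v)] For each $t\in\X_1$, at least two labels $y$ have $p^I(y|t)>0$.
\end{itemize}

\begin{theo}[o.o.d.~optimality for the cross entropy loss]\label{theo:ce}
Let $\E$ be given by (\ref{eq:domains}), and assume (i), (iii) and (v). Then the inclusion (\ref{eq:goal}) holds, and every solution of (\ref{eq:irm}) equals $b\circ\pi$, where $b(t):=(p^I(y|t))_{y\in\Y}$.
\end{theo}

The original paper refers to the regression case for the proof of this theorem. That route needs $b$ to be continuous, which is not among the stated hypotheses. To obtain the theorem as stated, we derive the continuity from (i) in Lemma~\ref{lem:const}. A reader who regards (iv) as a standing assumption can skip that lemma.

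\subsection{Novelty and Significance of the Proof}

The proof is simpler than that of \citet{TF24} in three respects.

\paragraph{No Support Argument} The original proof assumes that a solution is not optimal. It then finds an unfavorable domain, a point at which the solution errs, a ball around that point, and a training domain that charges the ball. We instead turn the error itself into a feature map, formula (\ref{eq:error}) below, and apply a lemma that is needed anyway. This removes all of those steps together with Condition (ii).

\paragraph{No Minimax Lemma} The original proof compares each domain with a product domain and integrates out the spurious variables. We use only that the risk of a competitor in a domain with constant input is at most its o.o.d.~risk. The same inequality gives the moment bound that makes $b$ continuous.

\paragraph{Characterization of Invariance} The original proof that an invariance ignores $\X_2$ builds two label-dependent domains and evaluates four integrals against delta functions, and it is repeated for classification. We compare one label-dependent domain with a domain of constant input. Both conditional probabilities can then be read off, and the argument does not depend on the type of label.

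\section{Previous Works}\label{sec:prev}

The closest work is \citet{TF24}, and we know of no other proof of their theorems. The statement of Lemma~\ref{lem:fact} is theirs (their Lemmas 4 and 6). So are the idea of fixing the first component of the input while the second encodes the label, and the use of the embedding $\iota$.

The minimax optimality of the invariant conditional mean goes back to \citet{RSTP18}, whose argument is the source of the product domains mentioned above. \citet[Proposition 3.1]{CPJGP20} showed, in a structural causal model, that a single intervention removing the confounding suffices to make the causal function minimax. Our domains of constant input play a similar role. These results concern a given invariant predictor and do not identify the solutions of (\ref{eq:irm}). \citet{RRR21} and \citet{KTSS21} exhibited models in which IRM or its practical relaxation fails, and \citet{LW24} studied o.o.d.~guarantees for objectives with a total variation penalty.

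The continuity lemmas use classical tools. Lemma~\ref{lem:mean} starts from the argument of \citet{Sch47}. Lemma~\ref{lem:const} needs a continuous function that is one-to-one almost everywhere. \citet{Izzo16} proved that such functions exist on general metric spaces, by successive perturbations and Tietze extension. We prove the variant that we need, arranging such perturbations into the Baire category argument familiar from dimension theory \citep{HW41}.

\section{Proofs}\label{sec:proofs}

Put $L(a,t):=\int l(a,y)\,Q_t(dy)$. The \emph{point domain} at $(t,u)$ is the domain with $X\equiv(t,u)$ and $Y\sim Q_t$. It belongs to $\E$, and a predictor $h$ has risk $L(h(t,u),t)$ in it. For a measurable $g:\X_1\to\A$, conditioning on $X_1^e$ gives
\begin{equation}\label{eq:risk}
\R^e(g\circ\pi)=\bE\,L(g(X_1^e),X_1^e)\qquad(e\in\E).
\end{equation}
We fix a nonzero vector $v\in\cH$.

\subsection{Proof Sketch of Main Theorems}

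Point domains show that no predictor has smaller o.o.d.~risk than $b\circ\pi$. An invariance cannot depend on $u$, since a domain may encode the label in $u$. A solution of (\ref{eq:irm}) therefore has the form $g\circ\pi$, and minimality gives $g=b$ almost surely in training. If $g$ and $b$ differed anywhere, their difference would yield a training invariance that does depend on $u$.

\subsection{Proof of Theorem \ref{theo:ls}}\label{subsec:ls}

The first of the following lemmas holds for both kinds of label.

\begin{lemm}\label{lem:fact}
Assume (i), and assume that no $Q_t$ is a point mass. Then every $\Phi\in\I_{tr}$ satisfies $\Phi(t,u)=\Phi(t,0)$ for all $(t,u)\in\X$.
\end{lemm}

\begin{lemm}\label{lem:mean}
Assume (iv). If each $Q_t$ has a mean $b(t)$ and $\int\|y-b(t)\|^2\,Q_t(dy)\le M<\infty$ for all $t$, then $b$ is continuous.
\end{lemm}

\paragraph{Proof of Lemma \ref{lem:fact}}
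Choose a Borel set $A$ with $0<Q_t(A)<1$. Draw $Y\sim Q_t$, and set $X=(t,u)$ if $Y\in A$ and $X=(t,0)$ otherwise. This is a domain, because $\pi(X)\equiv t$. Suppose that $z:=\Phi(t,u)\ne\Phi(t,0)$. Then the events $\{\Phi(X)=z\}$ and $\{Y\in A\}$ coincide, so $P(Y\in A\,|\,\Phi(X)=z)=1$. In the point domain at $(t,u)$, the same conditional probability is $Q_t(A)<1$. Since $\Phi\in\I$ by (i), this contradicts (P1). \qed

\paragraph{Proof of Lemma \ref{lem:mean}}
Write $p_t:=p^I(\cdot|t)$ and let $s\to t$. By (iv) and dominated convergence, $\e:=\int|p_s-p_t|\,dy=2\int(p_t-p_s)^+dy\to0$. The Cauchy--Schwarz inequality gives
\[
\|b(s)-b(t)\|^2=\Bigl\|\int(y-b(t))(p_s-p_t)\,dy\Bigr\|^2
\le\e\int\|y-b(t)\|^2(p_s+p_t)\,dy\le\e\bigl(2M+\|b(s)-b(t)\|^2\bigr).
\]
Once $\e<1$, it follows that $\|b(s)-b(t)\|^2\le2M\e/(1-\e)\to0$. \qed

\paragraph{Proof of Theorem \ref{theo:ls}}
Let $f$ solve (\ref{eq:irm}), let $h\in\F$, and put $M:=\R^{o.o.d.}(h)$. We must show that $\R^{o.o.d.}(f)\le M$, so we may assume $M<\infty$. The point domain at $(t,0)$ gives $L(h(t,0),t)\le M$. Hence $Q_t$ has a finite second moment, its mean $b(t)$ exists, and $L(a,t)=L(b(t),t)+\|a-b(t)\|^2$. Thus, for every $t$,
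\begin{equation}\label{eq:bayes}
L(b(t),t)\le M,\qquad\text{and}\qquad L(a,t)>L(b(t),t)\ \text{ whenever }a\ne b(t).
\end{equation}
By Lemma~\ref{lem:mean}, $b$ is continuous. By (\ref{eq:risk}) and (\ref{eq:bayes}), $\R^e(b\circ\pi)\le M$ in every domain. It therefore suffices to show that $f=b\circ\pi$.

Each $Q_t$ has a Lebesgue density, so Lemma~\ref{lem:fact} applies and gives $f=g\circ\pi$, where $g:=f(\cdot,0)$ is continuous. The predictor $b\circ\pi=(b\circ\rho)\circ(\iota\circ\pi)$ is feasible by (iii) and (P2), and its training risk is finite. The minimality of $f$ yields
\begin{equation}\label{eq:excess}
\sum_{e\in\E_{tr}}\bE\bigl[L(g(X_1^e),X_1^e)-L(b(X_1^e),X_1^e)\bigr]\le0 .
\end{equation}
By (\ref{eq:bayes}), $g(X_1^e)=b(X_1^e)$ almost surely for each $e\in\E_{tr}$.\footnote{Under Condition (ii) one can stop here, since the closed set $\{g=b\}$ contains the support of each $X_1^e$. Then (P2) is used only for $\Phi=\iota\circ\pi$, as in the original proof.} The continuous map
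\begin{equation}\label{eq:error}
\Phi'(t,u):=\iota(t)+\|g(t)-b(t)\|\,\|u\|\,v
\end{equation}
therefore belongs to $\I_{tr}$, by (P2). By Lemma~\ref{lem:fact} it does not depend on $u$. Hence $g=b$ everywhere. \qed

\subsection{Proof of Theorem \ref{theo:ce}}\label{subsec:ce}

The next lemma is needed only because Theorem~\ref{theo:ce} does not assume that $p^I$ is continuous.

\begin{lemm}\label{lem:const}
Under (i), the map $t\mapsto Q_t$ is constant, and in particular continuous.
\end{lemm}

\paragraph{Proof of Lemma \ref{lem:const}}
Let $\mu$ be the sum of the laws of $X_1^e$, $e\in\E_{tr}$. Fix $t$ with $\mu(\{t\})=0$, and take any $s\ne t$. We first construct a continuous $\psi:\X_1\to\bR$ that satisfies $\psi(s)=\psi(t)$ and is one-to-one on a set of full measure.

Only countably many hyperplanes $\{r\in\X_1:r_j=c\}$ have positive measure or contain $s$. Choose a countable dense set of levels $c$ that avoids all of these, and delete from $\X_1$ the corresponding hyperplanes, for every $j$, and the point $t$. By inner regularity, the remainder contains compact sets $K_1\subset K_2\subset\cdots$ with $s\in K_1$ whose union $K$ has full measure. Let $B$ be the Banach space of bounded continuous functions $\psi$ with $\psi(s)=\psi(t)$, under the supremum norm, and put
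\[
U_n:=\{\psi\in B:\ \psi(r)\ne\psi(r')\text{ for all }r,r'\in K_n\text{ with }\|r-r'\|\ge1/n\}.
\]
By compactness, $U_n$ is open. To see that it is dense, take $\psi\in B$ and $\e>0$. Finitely many deleted hyperplanes cut $K_n$ into disjoint compact pieces $C_1\ni s,C_2,\dots,C_k$ of diameter less than $1/n$, on each of which $\psi$ varies by less than $\e$. Choose distinct numbers $c_1=\psi(s),c_2,\dots,c_k$ with $|c_i-\psi|\le2\e$ on $C_i$. Tietze's theorem gives a continuous $\eta$ with $|\eta|\le2\e$, $\eta(t)=0$, and $\eta=c_i-\psi$ on each $C_i$. Then $\psi+\eta\in U_n$. By Baire's theorem some $\psi$ lies in every $U_n$, and this $\psi$ is one-to-one on $K$.

Let $\sigma:\cH\to\X_1$ send $\psi(r)v$ to $r$ for $r\in K$, and send all other points to $0$. This map is Borel, because $\psi(K\cap F)$ is $\sigma$-compact for every closed $F$. Put $\Phi(r,u):=\psi(r)v$. In each training domain, $\Phi(X^e)$ is a function of $X_1^e$, and $X_1^e=\sigma(\Phi(X^e))$ almost surely. Thus $z\mapsto Q_{\sigma(z)}$ is a common version of the conditional distributions, and $\Phi\in\I_{tr}=\I$. Since $\Phi(s,0)=\Phi(t,0)$, applying (P1) to the point domains at $(s,0)$ and $(t,0)$ gives $Q_s=Q_t$. \qed

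\paragraph{Proof of Theorem \ref{theo:ce}}
Let $h\in\F$ have $M:=\R^{o.o.d.}(h)<\infty$; the uniform prediction is one such $h$. As before, $L(h(t,0),t)\le M$. Now $L(a,t)=L(b(t),t)+\mathrm{KL}(b(t)\,\|\,a)$, so Gibbs' inequality gives (\ref{eq:bayes}). From (\ref{eq:bayes}) onward, the proof of Theorem~\ref{theo:ls} needs only two further facts about the labels: that no $Q_t$ is a point mass, and that $b$ is continuous. The first is (v), and the second follows from Lemma~\ref{lem:const}. Hence every solution equals $b\circ\pi$ and has o.o.d.~risk at most $M$. \qed

\paragraph{Remark (continuous versions)} One might instead define equality of conditional distributions by asking for a common \emph{weakly continuous} version. Both theorems hold under that convention too, without Lemma~\ref{lem:const}. Property (P1) is unaffected. The invariance of $\pi$ over $\E$, which is part of the setting of \citet{TF24}, then implies that $t\mapsto Q_t$ is weakly continuous: consider a domain in which $X_1$ has atoms along a convergent sequence and at its limit. This gives (P2), and it gives the continuity of $b$ in Theorem~\ref{theo:ce}.

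\paragraph{Remark (infinite training sets)} For infinite $\E_{tr}$ one must assume that the minimum in (\ref{eq:irm}) is finite, since otherwise every feasible pair is a solution. The proofs then carry over. The subtraction in (\ref{eq:excess}) remains valid because $0\le\R^e(b\circ\pi)\le\R^e(f)$ for each $e$. In Theorem~\ref{theo:ce} these risks are positive by (v), so $\E_{tr}$ is countable, and Lemma~\ref{lem:const} holds with summable positive weights in the definition of $\mu$.

\section{Conclusions}\label{sec:concl}

We have derived the o.o.d.~optimality of IRM from point domains and two applications of one elementary lemma. The argument gives both theorems of \citet{TF24}, and it does so without their support condition.

The question of when Condition (i) holds, which they left open, deserves further study. Lemma~\ref{lem:const} is valid for both kinds of label and gives a severe necessary condition: with finitely many training domains and merely measurable versions, (i) forces the response to be independent of $X_1$. The proof in Section~\ref{subsec:ls} makes no use of this degeneracy, and it remains valid when the common version must be continuous. It would be useful to know which finite training sets satisfy (i) under that stricter notion of invariance.

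\begin{thebibliography}{10}

\bibitem[Arjovsky et~al.(2019)]{ABGL19}
M.~Arjovsky, L.~Bottou, I.~Gulrajani, and D.~Lopez-Paz.
Invariant risk minimization. arXiv:1907.02893, 2019.

\bibitem[Christiansen et~al.(2020)]{CPJGP20}
R.~Christiansen, N.~Pfister, M.~E. Jakobsen, N.~Gnecco, and J.~Peters.
A causal framework for distribution generalization. arXiv:2006.07433, 2020.

\bibitem[Hurewicz and Wallman(1941)]{HW41}
W.~Hurewicz and H.~Wallman.
\emph{Dimension Theory}. Princeton University Press, 1941.

\bibitem[Izzo(2016)]{Izzo16}
A.~J. Izzo.
Existence of continuous functions that are one-to-one almost everywhere.
\emph{Mathematica Scandinavica}, 118(2):269--276, 2016.

\bibitem[Kamath et~al.(2021)]{KTSS21}
P.~Kamath, A.~Tangella, D.~J. Sutherland, and N.~Srebro.
Does invariant risk minimization capture invariance? In \emph{AISTATS}, 2021. arXiv:2101.01134.

\bibitem[Lai and Wang(2024)]{LW24}
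Z.-R. Lai and W.~Wang.
Invariant risk minimization is a total variation model. In \emph{ICML}, 2024. arXiv:2405.01389.

\bibitem[Rojas-Carulla et~al.(2018)]{RSTP18}
M.~Rojas-Carulla, B.~Sch\"olkopf, R.~Turner, and J.~Peters.
Invariant models for causal transfer learning.
\emph{Journal of Machine Learning Research}, 19(36):1--34, 2018.

\bibitem[Rosenfeld et~al.(2021)]{RRR21}
E.~Rosenfeld, P.~Ravikumar, and A.~Risteski.
The risks of invariant risk minimization. In \emph{ICLR}, 2021. arXiv:2010.05761.

\bibitem[Scheff\'e(1947)]{Sch47}
H.~Scheff\'e.
A useful convergence theorem for probability distributions.
\emph{Annals of Mathematical Statistics}, 18(3):434--438, 1947.

\bibitem[Toyota and Fukumizu(2024)]{TF24}
S.~Toyota and K.~Fukumizu.
Out-of-distribution optimality of invariant risk minimization.
\emph{Transactions on Machine Learning Research}, 2024. arXiv:2307.11972.

\end{thebibliography}

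\end{document}
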